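# From equivalent perspectives of confirmation to probability: continuous plausibilities on atomless universes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confirmation of a rule's conclusion by its premise can be defined in six ways, called perspectives, which are equivalent when uncertainty is measured by probability. We study the converse. Let $\mathrm{Pl}(H|E)$ be any normalized conditional plausibility on an atomless σ-algebra that is continuous in $H$ and depends on $H$ only through $H\cap E$. No monotonicity, negation rule, sum rule or updating rule is assumed. We prove that the Bayesian and the strong likelihoodist perspectives are equivalent if and only if, after a unique change of scale, the unconditional plausibility is a strictly positive, countably additive probability and conditioning inverts a strictly increasing quasi-copula invariant under the symmetries of the square. The equivalence persists under all background information if and only if this conditioning is Bayes' rule. This gives a theorem of Cox type with a single ordinal axiom. We also determine all sets of perspectives whose equivalence yields the first representation. On finite universes that representation can fail. We prove approximate versions of both results for large universes and large premises, when the influence of single objects is bounded from above and below.

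**Keywords:** Bayesian confirmation, Perspectives of confirmation, Non-additive measures, Cox's theorem, Rule interestingness measures

## 1. Introduction

Evidence can be said to support a hypothesis for two different reasons. A wet pavement supports the hypothesis of rain because rain is more plausible after the observation than before it. It also supports this hypothesis because a wet pavement is more to be expected with rain than without it. The first reason compares plausibilities of the hypothesis, and the second compares plausibilities of the evidence. Neither involves adding or multiplying anything.

Greco, Słowiński and Szczęch [8] organized such comparisons into six *perspectives of confirmation*, extending the four considered earlier (see [5]). The two above are the Bayesian and the strong likelihoodist perspectives. Measures attached to different perspectives may rank rules differently, but the perspectives all agree on whether a premise confirms a conclusion. This equivalence is what makes it possible to speak of one qualitative concept of confirmation behind the many measures.

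The equivalence is proved from the laws of probability. Rules, however, can also be evaluated with belief functions, other capacities, or modified estimates of confidence. For which ways of quantifying uncertainty is there still one concept of confirmation?

We answer this question for continuous conditional plausibilities on atomless universes (Definition 1). Our only substantive requirement is that the two reasons for support coincide:

$$\operatorname{sgn}\big(\mathrm{Pl}(H|E)-\mathrm{Pl}(H)\big)=\operatorname{sgn}\big(\mathrm{Pl}(E|H)-\mathrm{Pl}(E|\neg H)\big).\tag{1}$$

The results are as follows.

- We find all solutions of (1) in this class. Up to a change of scale, the unconditional plausibility must be a probability. The product rule need not hold, and we describe exactly what can replace it (Theorem 1).
- Requirement (1) holds under all background information if and only if Pl is a rescaled conditional probability. A single background already gives the product rule with an explicit error (Theorem 2).
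- We determine which other sets of perspectives can replace the pair in (1) (Theorem 3).
- On large finite universes, under bounds on the influence of single objects, approximate validity of (1) gives the corresponding representations approximately, for all premises of non-negligible size (Theorem 4).

The closest earlier result is Cox's theorem [2], in the rigorous form due to Paris [16]. It postulates that the plausibility of a negation is a fixed decreasing function of the original plausibility. It also postulates that the plausibility of a conjunction is a fixed increasing function of two others. With a density assumption, these postulates lead to functional equations for the two functions. Halpern [9], [10] showed that the conclusion can fail on finite domains. We postulate neither function, and derive the existence of both. In exchange, our richness assumption is stronger than Paris's density. Van Horn [18] avoids Cox's postulates in another way, through invariance requirements on propositional languages.

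Theories of comparative probability [11], [12], [19] take an ordinal form of additivity as an axiom. Mayo-Wilson and Saraf [14] derive a qualitative law of likelihood from axioms of this kind, which is the direction opposite to ours. Yang and Zhao [20] characterize non-Bayesian updating rules while assuming Savage's axioms for the prior. Epstein and Le Breton [4] obtain Bayesian beliefs from dynamic consistency of preferences among acts. Here there are no acts, and ordinal additivity is the main thing to be proved. Once it is proved, we use the theorem of Villegas [19] to obtain a measure.

Section 2 introduces the setting. Section 3 characterizes the equivalence of the perspectives, without and with background information. Section 4 examines smaller sets of perspectives, and Section 5 treats finite universes. Section 6 concludes. The proofs are collected in the Appendix.

## 2. Preliminaries about events, rules and plausibility

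Events form a Boolean σ-algebra $\mathcal A$ with least element $\emptyset$ and greatest element $U\ne\emptyset$, the universe. We use set notation, write $\neg x$ for the complement, and write $x+y$ for the union of *disjoint* events. An event is *contingent* if it differs from $\emptyset$ and $U$. The algebra is *atomless* if every non-empty event splits into two non-empty events. The standard example is the algebra of measurable subsets of $[0,1]$ modulo null sets, but no measure on $\mathcal A$ is assumed to exist.

We write $x_n\to x$ if $\limsup x_n=\liminf x_n=x$. Boolean operations preserve this convergence. A real function $f$ on $\mathcal A$ is *continuous* if $x_n\to x$ implies $f(x_n)\to f(x)$. For monotone functions this is the usual continuity from above and below.

Probabilities are always countably additive. A probability is *positive* if it vanishes only at $\emptyset$. A *rescaling* is an increasing bijection of $[0,1]$.

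**Definition 1.** A *plausibility* assigns a number $\mathrm{Pl}(H|E)\in[0,1]$ to all events $H$ and $E\neq\emptyset$, so that for each $E$:

- (P1) $\mathrm{Pl}(H|E)=\mathrm{Pl}(H\cap E|E)$, $\ \mathrm{Pl}(\emptyset|E)=0$ and $\mathrm{Pl}(E|E)=1$;
- (P2) $\mathrm{Pl}(\cdot|E)$ is continuous.

Its *prior* is $v(H)=\mathrm{Pl}(H)=\mathrm{Pl}(H|U)$.

The definition imposes no relation between the functions $\mathrm{Pl}(\cdot|E)$ for different $E$, not even continuity in $E$. Nor does it require them to be monotone.

A rule $E\to H$ consists of a contingent premise $E$ and a contingent conclusion $H$. It divides the universe into the four cells of Table 1. Here the letters denote the cells themselves, and some cells may be empty.

Table 1. Cells of the rule $E\to H$

| | $H$ | $\neg H$ |
|---|---|---|
| $E$ | $a$ | $c$ |
| $\neg E$ | $b$ | $d$ |

For disjoint $x,y$ that are not both empty, we abbreviate $[x:y]=\mathrm{Pl}(x|x+y)$. Thus $\mathrm{Pl}(H|E)=[a:c]$ and $\mathrm{Pl}(E|H)=[a:b]$.

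## 3. Six perspectives of confirmation without probability

Each perspective of [8] gives a *verdict* on a rule: confirmation, neutrality or disconfirmation. The verdict is the sign of the difference shown in Table 2.

Table 2. Perspectives of confirmation for a plausibility

| Perspective | Verdict | Difference |
|---|---|---|
| Bayesian | $\mathrm B(H,E)$ | $\mathrm{Pl}(H\mid E)-\mathrm{Pl}(H)$ |
| strong Bayesian | $\mathrm{SB}(H,E)$ | $\mathrm{Pl}(H\mid E)-\mathrm{Pl}(H\mid\neg E)$ |
| converse Bayesian | $\mathrm{CB}(H,E)$ | $\mathrm{Pl}(H)-\mathrm{Pl}(H\mid\neg E)$ |
| likelihoodist | $\mathrm L(H,E)$ | $\mathrm{Pl}(E\mid H)-\mathrm{Pl}(E)$ |
| strong likelihoodist | $\mathrm{SL}(H,E)$ | $\mathrm{Pl}(E\mid H)-\mathrm{Pl}(E\mid\neg H)$ |
| converse likelihoodist | $\mathrm{CL}(H,E)$ | $\mathrm{Pl}(E)-\mathrm{Pl}(E\mid\neg H)$ |

As in [8], the Bayesian difference is denoted by $D(H,E)$ and the strong likelihoodist difference by $N(H,E)$. Every measure that is strictly monotonic in a perspective, in the sense of [8], has the sign of the corresponding difference. Statements about verdicts therefore apply to all such measures.

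**Definition 2.** Perspectives are *equivalent* for Pl if they give the same verdict on every rule. The plausibility has the *property of agreement* if B and SL are equivalent, that is, if every rule satisfies

$$\operatorname{sgn}\big([a:c]-v(a+b)\big)=\operatorname{sgn}\big([a:b]-[c:d]\big).\tag{2}$$

Agreement fails for quite ordinary plausibilities. Let $P$ be a positive probability, take the belief function $v=(P+P^2)/2$, and put $\mathrm{Pl}(H|E)=v(H\cap E)/v(E)$. If $P(a)=P(d)=0.24$ and $P(b)=P(c)=0.26$, then

$$D(H,E)=0.3968-0.375>0,\qquad N(H,E)=0.3968-0.4368<0.$$

In this scenario a wet pavement makes rain more plausible, although it is less to be expected with rain than without it.

The perspectives form two *families*, $\{\mathrm{B,SB,CB}\}$ and $\{\mathrm{L,SL,CL}\}$.

**Lemma 1.** If two perspectives of one family are equivalent, then within each family all three perspectives are equivalent. ♦

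### 3.1. Plausibilities for which the perspectives are equivalent

The following operations will take the place of multiplication.

**Definition 3.** A *balanced product* is a function $C:[0,1]^2\to[0,1]$ such that

- $C(t,1)=t$ and $C(t,s)=C(s,t)$,
- $C(t,s)+C(1-t,s)=s$,
- $C(\cdot,s)$ is strictly increasing for every $s>0$.

Both $C(t,s)$ and $s-C(t,s)$ are non-decreasing in $s$. Hence $C$ is 1-Lipschitz in each variable, and $C(\cdot,s)$ maps $[0,1]$ homeomorphically onto $[0,s]$ for $s>0$. Balanced products are thus the strictly increasing quasi-copulas [7] that are invariant under the symmetries of the square. Copulas with this invariance have been used to construct measures of concordance [3].

**Theorem 1.** For a plausibility Pl on an atomless σ-algebra, the following statements are equivalent:

1. Pl has the property of agreement;
2. all six perspectives are equivalent for Pl;
3. there are a positive probability Pr, a rescaling $\varphi$ and a balanced product $C$ such that, for all $H$ and all $E\ne\emptyset$,

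$$\Pr(H\cap E)=C\big(\varphi(\mathrm{Pl}(H|E)),\ \Pr(E)\big).\tag{3}$$

The triple $(\Pr,\varphi,C)$ is unique, and every such triple defines a plausibility through (3). The common verdict of the six perspectives is

$$\operatorname{sgn}\big(\Pr(H\cap E)-C(\Pr(H),\Pr(E))\big).\quad ♦\tag{4}$$

For $C(t,s)=ts$, formula (4) is the sign of $\Pr(a)\Pr(d)-\Pr(b)\Pr(c)$. This is Carnap's criterion of relevance [1], called the general definition of confirmation in [8].

Putting $E=U$ in (3) gives $\varphi(v(H))=\Pr(H)$, with the following consequence.

**Corollary 1.** A function on an atomless σ-algebra is the prior of a plausibility with the property of agreement if and only if it is a rescaled positive probability. ♦

For any other capacity, no updating rule satisfying (P1) and (P2) can reconcile the perspectives.

The ordinary product is not the only balanced product. Consider the copula with cubic sections (see [15] for this class)

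$$C(t,s)=ts+q(t)q(s),\qquad q(t)=t(1-t)(1-2t).$$

It is balanced because $q(1-t)=-q(t)$, $|q'|\le1$, and $|q(s)|<s$ for $s>0$. The plausibility it defines makes all six perspectives equivalent. By uniqueness, no change of scale turns this plausibility into a conditional probability.

### 3.2. Equivalence of the perspectives under background information

Confirmation is usually assessed against some background information $K$. In rule evaluation, this means restricting attention to a subpopulation. The subevents of $K\neq\emptyset$ form a σ-algebra with universe $K$, and Pl restricts to a plausibility on it with prior $\mathrm{Pl}(\cdot|K)$. If this restriction has the property of agreement, we say that agreement holds *given $K$*.

**Theorem 2.** Let Pl be a plausibility on an atomless σ-algebra. If agreement holds given $U$ and given one contingent event $K$, then the triple of Theorem 1 satisfies

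$$|C(t,s)-ts|\le\tfrac12\Pr(\neg K)\qquad\text{for all }t,s.$$

Moreover, the following statements are equivalent:

1. agreement holds given every non-empty event;
2. agreement holds given $U$ and given each term of some sequence of contingent events $K_n$ with $\mathrm{Pl}(K_n)\to1$;
3. there are a positive probability Pr and a rescaling $\varphi$ such that, for all $H$ and all $E\neq\emptyset$,

$$\varphi(\mathrm{Pl}(H|E))=\frac{\Pr(H\cap E)}{\Pr(E)}.\quad ♦$$

In this setting, then, agreement gives the sum rule for the prior. Its persistence when small parts of the universe are removed gives the product rule.

## 4. Sets of perspectives whose equivalence is sufficient

Call a set of perspectives *decisive* if, on every atomless σ-algebra, each plausibility for which its members are equivalent has the form (3). By Theorem 1, the pair $\{\mathrm{B,SL}\}$ is decisive. Some other natural choices are not.

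To see this, take the measurable subsets of $[0,1]$ modulo null sets. Let $P$ be Lebesgue measure, and let $Q$ have density $1/2$ on $[0,1/2]$ and $3/2$ on $(1/2,1]$. Put

$$W(H)=\frac{P(H)}{P(H)+Q(\neg H)},\qquad T(t,s)=ts+p(t)p(s)\big(p(s)-p(t)\big),$$

where $p(t)=t(1-t)$. Table 3 lists five plausibilities, none of the form (3). The second is the ratio rule for conditioning a capacity, and the third has the form of Dempster's rule [17].

Table 3. Plausibilities for which only some perspectives are equivalent

| No. | $\mathrm{Pl}(H\mid E)$ | Sets of equivalent perspectives | Prior is a rescaled probability |
|---|---|---|---|
| 1 | $P(H\cap E)/\big(P(H\cap E)+Q(\neg H\cap E)\big)$ | {B, SB, CB} and {L, SL, CL} | no |
| 2 | $W(H\cap E)/W(E)$ | {B, L} | no |
| 3 | $1-W(\neg H\cap E)/W(E)$ | {CB, CL} | no |
| 4 | $P(H\mid E)$ if $E\ne U$, and $W(H)$ if $E=U$ | {SB, SL} | no |
| 5 | the solution $t$ of $T(t,P(E))=P(H\cap E)$ | {B, CL} and {CB, L} | yes |

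These are the only obstructions.

**Theorem 3.** A set of perspectives is decisive if and only if it is not contained in any of the seven sets in Table 3. In particular, the decisive pairs are exactly

$$\{\mathrm{B,SL}\},\quad\{\mathrm{CB,SL}\},\quad\{\mathrm{L,SB}\},\quad\{\mathrm{CL,SB}\}.\quad ♦$$

A decisive pair thus joins the strong perspective of one family to a non-strong perspective of the other.

## 5. Finite universes

Let $U$ now be a finite set of objects, with every subset an event. As with Cox's theorem [9], the exact representation can fail.

**Proposition 1.** If $|U|$ is an odd prime, there is a plausibility on $U$ for which all six perspectives are equivalent, but whose prior is not a rescaled probability. ♦

An approximate representation does hold if single objects have roughly the influence that they have on confidence.

**Definition 4.** Let $\kappa\ge1$. A plausibility on a finite universe is *$\kappa$-regular* if, for all disjoint $a,c$ with $m=|a|+|c|\ge1$ and every singleton $u$ disjoint from them,

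$$\big|[a+u:c]-[a:c]\big|\le\frac\kappa m,\qquad \big|[a:c+u]-[a:c]\big|\le\frac\kappa m,$$

$$[a+u:c]-[a:c+u]\ge\frac1{\kappa(m+1)}.$$

Confidence, $[a:c]=|a|/(|a|+|c|)$, is 1-regular. In general, a regular plausibility may depend on the identities of the objects and on interactions among them.

A rule is a *$\delta$-conflict* if each of $E,\neg E,H,\neg H$ contains at least $\delta|U|$ objects, and $D(H,E)$ and $N(H,E)$ have opposite signs and absolute values at least $\delta$. A $\delta$-conflict *given $K$* is defined in the same way for the restriction of Pl to $K$, keeping the size threshold $\delta|U|$.

**Theorem 4.** For every $\kappa\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following properties. Let Pl be $\kappa$-regular on a finite universe with $|U|\ge1/\delta$.

1. If there is no $\delta$-conflict, then there is a plausibility $\mathrm{Pl}'$ of the form (3) on $U$ such that $|\mathrm{Pl}(H|E)-\mathrm{Pl}'(H|E)|\le\varepsilon$ for all $H$ and all $E$ with $|E|\ge\varepsilon|U|$.
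2. If there is no $\delta$-conflict given any $K\subseteq U$, then $\mathrm{Pl}'$ can be taken to be a rescaled conditional probability. ♦

The number $\delta$ does not depend on $U$. Thus, on a large dataset, a regular estimate of confidence that is far from the form (3) produces a rule that is markedly confirmed in one perspective and markedly disconfirmed in another. The proof is by compactness and gives no explicit value of $\delta$.

## 6. Conclusions

Among continuous plausibilities on atomless universes, the equivalence of the perspectives of confirmation forces the prior to be a rescaled probability. The only remaining freedom is the choice of a balanced product, and requiring the equivalence under background information removes it. The same conclusions hold approximately for regular plausibilities and large premises on large finite universes. When rules are evaluated outside the form (3) on an atomless universe, the choice of a perspective necessarily affects the verdicts on rules as well as their ranking.

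Two questions remain open. The first is whether the equivalence of B and CL, although not decisive, already forces the prior to be a rescaled probability. The second is how $\delta$ depends on $\kappa$ and $\varepsilon$ in Theorem 4.

## Appendix

### A.1. Proof of Lemma 1

The strong Bayesian difference is the sum of the Bayesian and the converse Bayesian differences. Hence $\mathrm B=\mathrm{CB}$ implies that both equal SB. For every plausibility,

$$\mathrm{CB}(H,E)=-\mathrm B(H,\neg E),\qquad \mathrm{SB}(H,E)=-\mathrm{SB}(H,\neg E).$$

So $\mathrm B=\mathrm{SB}$ holds for all rules if and only if $\mathrm{CB}=\mathrm{SB}$ does. Finally, interchanging $H$ and $E$ interchanges the two families. ∎

### A.2. Consequences of agreement

Throughout this subsection, $\mathcal A$ is atomless and Pl satisfies (2). The aim is to show that events with the same prior value can be substituted for each other.

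**Lemma 2.** We have $0<v(x)<1$ for contingent $x$. If $U=x+y+z$ with all three parts non-empty, then

$$v(x)<[x:y]<v(x+z).\tag{5}$$

In particular, $v$ is strictly increasing with respect to inclusion. ♦

*Proof.* Apply (2) with $(a,b,c,d)=(x,\emptyset,\emptyset,\neg x)$ and with $(\emptyset,x,\neg x,\emptyset)$. This gives $v(x)<1$ and $v(x)>0$. The choices $(x,\emptyset,y,z)$ and $(x,z,y,\emptyset)$ give

$$\operatorname{sgn}([x:y]-v(x))=\operatorname{sgn}(1-[y:z]),$$

$$\operatorname{sgn}([x:y]-v(x+z))=\operatorname{sgn}([x:z]-1).$$

The second identity implies $[x:y]\le v(x+z)<1$. This holds for every ordering of the three parts, so also $[y:z]<1$ and $[x:z]<1$. The two identities now give (5). ∎

A *path* is a family $(x_\tau)_{\tau\in[0,1]}$ of events such that $\tau_n\to\tau$ implies $x_{\tau_n}\to x_\tau$. A *level path* is a path on which $v$ is constant.

**Lemma 3.**

1. If $x\subsetneq y$, there is a strictly increasing path from $x$ to $y$. Consequently, a continuous function $f$ takes every value between $f(x)$ and $f(y)$ on events between $x$ and $y$.
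2. If $v(x)=v(y)$, there is a level path from $x$ to $y$ consisting of events between $x\cap y$ and $x\cup y$. ♦

*Proof.* (1) Let $M$ be a maximal chain of events between $x$ and $y$. The limit of a monotone sequence in $M$ is comparable with every member of $M$, so it belongs to $M$. By continuity and strict monotonicity of $v$, the set $v(M)$ is closed. A gap in $v(M)$ would give consecutive members $z\subsetneq z'$, and splitting $z'\setminus z$ would enlarge the chain. So $v$ is an order isomorphism of $M$ onto $[v(x),v(y)]$.

Its inverse preserves limits of monotone sequences, because the limiting event lies in $M$ and has the limiting value. Every convergent real sequence is squeezed between two monotone sequences with the same limit. Hence the inverse, reparametrized by $[0,1]$, is a path.

(2) Assume $x\ne y$. By Lemma 2, neither contains the other. Take a decreasing path $p_\tau$ from $x\setminus y$ to $\emptyset$, and a strictly increasing path $q_\sigma$ from $\emptyset$ to $y\setminus x$. The function

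$$g(\tau,\sigma)=v\big((x\cap y)+p_\tau+q_\sigma\big)$$

is continuous and strictly increasing in $\sigma$, and $g(\tau,0)\le v(x)=v(y)\le g(\tau,1)$. So $g(\tau,\sigma)=v(x)$ has a unique solution $\sigma(\tau)$. Its graph is compact, so it is continuous. As $\sigma(0)=0$ and $\sigma(1)=1$, the events $(x\cap y)+p_\tau+q_{\sigma(\tau)}$ form the required path. ∎

To show that a quantity is constant along a path, it suffices to show that it is locally constant in $\tau$. Below, "$y$ close to $x$" on a path means that $x=x_{\tau_0}$ is fixed and $y=x_\tau$ with $\tau$ sufficiently close to $\tau_0$. Events with prescribed values are always chosen by Lemma 3(1).

**Lemma 4.** There is a strictly decreasing function $\nu:[0,1]\to[0,1]$ with $\mathrm{Pl}(\neg H|E)=\nu(\mathrm{Pl}(H|E))$ for all $H$ and $E\neq\emptyset$. All six perspectives are equivalent. ♦

*Proof.* Replacing $H$ by $\neg H$ reverses the right-hand side of (2). So for contingent $H$, and $a\subseteq H$, $c\subseteq\neg H$ with $a+c$ contingent,

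$$[a:c]=v(H)\quad\Longrightarrow\quad[c:a]=v(\neg H).\tag{6}$$

We first show that $v(\neg H)$ is constant along level paths of contingent events. For $H'$ close to $H$, the events $H\cap H'$ and $\neg H\cap\neg H'$ are non-empty, by continuity of $v$. By Lemma 2, the numbers $\mathrm{Pl}(H\cap H'|H)$ and $\mathrm{Pl}(\neg H\cap\neg H'|\neg H)$ are positive. Take $s>0$ smaller than both, and choose $a\subseteq H\cap H'$ and $c\subseteq\neg H\cap\neg H'$ with

$$\mathrm{Pl}(a|H)=s=\mathrm{Pl}(c|\neg H).$$

Since $0<s<1$, the event $a+c$ is contingent. By (2), $[a:c]=v(H)=v(H')$. Applying (6) to both $H$ and $H'$ gives $v(\neg H)=[c:a]=v(\neg H')$.

By Lemma 3(2), $v(\neg H)=\nu(v(H))$ for some function $\nu$. Following a strictly increasing path from $\emptyset$ to $U$ shows that $\nu$ is defined on all of $[0,1]$ and strictly decreasing.

Let $a,c$ be disjoint and non-empty, with $a+c\ne U$. By (5), there is $H$ between $a$ and $\neg c$ with $v(H)=[a:c]$. Then (6) gives $[c:a]=\nu([a:c])$. This identity is immediate if $a+c=U$ or if one of $a,c$ is empty. The first assertion follows.

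It implies $\mathrm{SL}(H,\neg E)=-\mathrm{SL}(H,E)$. Since $\mathrm B=\mathrm{SL}$, we get $\mathrm{CB}(H,E)=-\mathrm B(H,\neg E)=\mathrm B(H,E)$. Lemma 1 completes the proof. ∎

**Lemma 5.** For every $x\ne\emptyset$ there is a strictly decreasing map $F_x$ of $[v(x),1]$ onto itself such that

$$\mathrm{Pl}(x|E)=F_x(v(E))\ \text{ for all }E\supseteq x,\qquad F_x(F_x(s))=s.\quad ♦$$

*Proof.* By Lemma 4, B and L are equivalent. For contingent $H,E$ with $H\cap E=x$, this says

$$\operatorname{sgn}\big(\mathrm{Pl}(x|E)-v(H)\big)=\operatorname{sgn}\big(\mathrm{Pl}(x|H)-v(E)\big).\tag{7}$$

Among the events containing $x$, only $x$ has prior value $v(x)$ and only $U$ has prior value 1. Put $F_x(v(x))=1$ and $F_x(1)=v(x)$.

Let $x\subsetneq E\subsetneq U$ and $t=\mathrm{Pl}(x|E)$. By (5),

$$v(x)<t<v(x+\neg E)<1.$$

Consider a level path through $E$ whose members contain $x$. For $E'$ close to $E$, we still have $t<v(x+\neg(E\cup E'))$. Choose $H$ between $x$ and $x+\neg(E\cup E')$ with $v(H)=t$. Then $H$ is contingent and $H\cap E=H\cap E'=x$.

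Applying (7) to $E$ gives $\mathrm{Pl}(x|H)=v(E)=v(E')$. Applying it to $E'$ then gives $\mathrm{Pl}(x|E')=t$. By Lemma 3(2), $\mathrm{Pl}(x|E)$ therefore depends on $E\supseteq x$ only through $v(E)$. This defines $F_x$, which maps $(v(x),1)$ into itself. The same construction gives $F_x(t)=\mathrm{Pl}(x|H)=v(E)$, so $F_x$ is an involution.

Finally, let $v(x)<s<s'<1$ and $t=F_x(s)$. Choose $E'\supseteq x$ with $v(E')=s'$. If $t\ge v(x+\neg E')$, then $F_x(s')<t$ by (5). Otherwise choose $H$ between $x$ and $x+\neg E'$ with $v(H)=t$. Then $\mathrm{Pl}(x|H)=F_x(t)=s<v(E')$, and (7) again gives $F_x(s')<t$. ∎

Lemmas 4 and 5 characterize the prior value of a disjoint union. For disjoint non-empty $x$ and $z$, the number $v(x+z)$ is the *unique* $s\in[\max(v(x),v(z)),1]$ satisfying

$$F_x(s)=\nu(F_z(s)).\tag{8}$$

Indeed, it is a solution by Lemma 4. The left-hand side is strictly decreasing in $s$, and the right-hand side is strictly increasing.

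The next lemma is the central step. It uses the involutions $F_x$ to carry an equality from one level of plausibility to another.

**Lemma 6.** Suppose $v(x)=v(y)$. Then $v(x+w)=v(y+w)$ for every $w$ disjoint from $x\cup y$. If $x\neq\emptyset$, then also $F_x=F_y$. ♦

*Proof.* We may assume $s=v(x)\in(0,1)$, since otherwise $x=y$. We first prove a restricted statement.

*Claim.* Let $v(x)=v(y)=s$, let $w\ne\emptyset$ be disjoint from $x\cup y$, and put $t=v(x+w)$. If $\mathrm{Pl}(x\setminus y|x)\le t$, then $v(y+w)=t$ and $F_x(t)=F_y(t)$.

Assume $x\ne y$. Then $p=x\setminus y$ and $q=y\setminus x$ are non-empty, and $t<1$ because $x+w$ misses $q$. Choose $z\subseteq x\cap y$ with $\mathrm{Pl}(p+z|x)=t$. The remainder $r=(x\cap y)\setminus z$ is non-empty because $t<1$. We have

$$x=(p+z)+r,\qquad y=(q+z)+r.$$

Applying (8) to these two unions gives

$$F_{q+z}(s)=\nu(F_r(s))=F_{p+z}(s)=t.$$

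Both $F_{p+z}$ and $F_{q+z}$ are involutions, so $t$ lies in their domains and

$$F_{q+z}(t)=s=F_{p+z}(t).$$

Now apply (8) to $x+w=(p+z)+(r+w)$. It gives $F_{p+z}(t)=\nu(F_{r+w}(t))$, and hence

$$F_{q+z}(t)=\nu(F_{r+w}(t)).$$

By uniqueness in (8), $t=v((q+z)+(r+w))=v(y+w)$. One more application of (8) gives $F_x(t)=\nu(F_w(t))=F_y(t)$. This proves the claim.

For general $x,y$, join them by a level path inside $x\cup y$. Fix an event $x'$ on the path, and let $y'$ approach it along the path. By continuity,

$$\mathrm{Pl}(x'\setminus y'|x')\to0,\qquad v\big(x'+\neg(x'\cup y')\big)\to1.$$

Fix $w\neq\emptyset$ disjoint from $x\cup y$. By the first limit, the claim applies to $x',y',w$ when $y'$ is close to $x'$. So $v(\,\cdot+w)$ is locally constant on the path, and $v(x+w)=v(y+w)$.

Next fix $t\in(s,1)$. By the second limit, for $y'$ close to $x'$ there is $w\neq\emptyset$ disjoint from $x'\cup y'$ with $v(x'+w)=t$. By the first limit, the claim applies and gives $F_{x'}(t)=F_{y'}(t)$. Hence $F_x(t)=F_y(t)$. The two functions also agree at $s$ and at 1. ∎

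### A.3. Proof of Theorem 1 and Corollary 1

We use the following theorem of Villegas [19]. Let $\preceq$ be a complete and transitive relation on a Boolean σ-algebra such that:

- $\emptyset\preceq x$ for all $x$, and $\emptyset\prec U$;
- $x\preceq y\iff x+w\preceq y+w$ whenever $w$ is disjoint from $x\cup y$;
- if $x_n$ increases to $x$ and $x_n\preceq y$ for all $n$, then $x\preceq y$;
- every $x\succ\emptyset$ contains an event $y$ with $\emptyset\prec y\prec x$.

Then there is a unique countably additive probability Pr with $x\preceq y\iff\Pr(x)\le\Pr(y)$.

**(1)⇒(3).** Define $x\preceq y$ by $v(x)\le v(y)$. The first, third and fourth conditions follow from Lemma 2, continuity and atomlessness.

For the second, let $w$ be disjoint from $x\cup y$. Lemma 6 shows that adding $w$ preserves equality of prior values. If $v(x)<v(y)$, choose $y'\subsetneq y$ with $v(y')=v(x)$. Then $v(x+w)=v(y'+w)<v(y+w)$, so strict inequalities are preserved too.

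Let Pr be the resulting probability. It is positive by Lemma 2. The functions $v$ and Pr induce the same order, and both are onto $[0,1]$ by Lemma 3. Hence $\Pr=\varphi\circ v$ for a rescaling $\varphi$. Replacing Pl by $\varphi\circ\mathrm{Pl}$ preserves all hypotheses, so assume $v=\Pr$. Then $\nu(t)=1-t$.

By Lemmas 5 and 6, there is a function $f(\alpha,s)$, defined for $0\le\alpha\le s\le1$ and $s>0$, such that

$$\mathrm{Pl}(H|E)=f(\Pr(H\cap E),\Pr(E)).$$

It satisfies $f(0,s)=0$, $f(\alpha,1)=\alpha$ and $f(s-\alpha,s)=1-f(\alpha,s)$. For $\alpha>0$, the map $f(\alpha,\cdot)$ is a strictly decreasing involution of $[\alpha,1]$. In particular, $0<f(\alpha,s)<1$ when $0<\alpha<s$.

For $0<\alpha<\beta<s$, put $s'=s-(\beta-\alpha)$. Then

$$f(\alpha,s)<f(\alpha,s')=1-f(s-\beta,s')<1-f(s-\beta,s)=f(\beta,s).$$

So $f(\cdot,s)$ is strictly increasing. It maps $[0,s]$ onto $[0,1]$ by Lemma 3. Let $C(\cdot,s)$ be its inverse, and put $C(t,0)=0$. Then (3) holds, $C(t,1)=t$, and $C(t,s)+C(1-t,s)=s$.

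If $s,t>0$ and $\alpha=C(t,s)$, then $\alpha>0$ and $f(\alpha,s)=t$. The involution property gives $f(\alpha,t)=s$, that is, $C(s,t)=\alpha$. If $st=0$, both values are zero. Thus $C$ is a balanced product.

**(3)⇒(2).** Take any triple $(\Pr,\varphi,C)$. Since $C(\cdot,s)$ is an increasing homeomorphism onto $[0,s]$ for $s>0$, equation (3) defines a unique plausibility, and $\varphi\circ v=\Pr$. Therefore $\mathrm B(H,E)$ is the sign of

$$\Delta(H,E)=\Pr(H\cap E)-C(\Pr(H),\Pr(E)).$$

Definition 3 gives $\Delta(E,H)=\Delta(H,E)$ and $\Delta(H,\neg E)=-\Delta(H,E)$. Hence $\mathrm L=\mathrm B=\mathrm{CB}$, and all six perspectives are equivalent by Lemma 1. This also proves (4). Atomlessness was not used in this step.

**(2)⇒(1)** is immediate.

**Uniqueness.** Equation (3) with $E=U$ shows that Pr represents the order induced by $v$. So Pr is unique by Villegas's theorem. Since $v$ is onto $[0,1]$, this determines $\varphi$. The pairs $(\varphi(\mathrm{Pl}(H|E)),\Pr(E))$ cover $[0,1]\times(0,1]$, so (3) determines $C$.

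For Corollary 1, necessity follows from (3) with $E=U$. Sufficiency follows by taking $C(t,s)=ts$. ∎

### A.4. Proof of Theorem 2

Rescale so that $\varphi$ is the identity. Put $k=\Pr(K)$ and $\eta=1-k$. The bound is trivial for $t\in\{0,1\}$, so fix $t\in(0,1)$ and let $g=C(t,\cdot)$.

For $0<e<k$, choose $E\subseteq K$ with $\Pr(E)=e$. Then choose $H\subseteq K$ with

$$\Pr(H\cap E)=g(e),\qquad\Pr(H\setminus E)=g(k-e).$$

Both events are contingent within $K$, and (3) gives $\mathrm{Pl}(H|E)=\mathrm{Pl}(H|K\setminus E)=t$. By Theorem 1 applied to the subevents of $K$, the perspectives B and SB are equivalent there. Hence $\mathrm{Pl}(H|K)=t$, which means

$$g(e)+g(k-e)=g(k).$$

This also holds for $e=0$ and $e=k$. Subtract it from $g(e)+g(1-e)=t$, use $t-g(k)=g(\eta)$, and put $s=k-e$. We obtain

$$g(s+\eta)=g(s)+g(\eta)\qquad(0\le s\le1-\eta).$$

Let $\lambda=g(\eta)/\eta\in[0,1]$. The function $h(s)=g(s)-\lambda s$ has period $\eta$ on $[0,1]$ and vanishes at $0$ and $\eta$. Its difference quotients lie in $[-\lambda,1-\lambda]$. Therefore $|h|\le\lambda(1-\lambda)\eta\le\eta/4$. Since $t=g(1)=\lambda+h(1)$,

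$$|C(t,s)-ts|=|h(s)-s\,h(1)|\le\eta/2.$$

This proves the bound. It gives (2)⇒(3), because $\mathrm{Pl}(K_n)\to1$ implies $\Pr(\neg K_n)\to0$. Under (3), the restriction of Pl to any $K$ has the representation of Theorem 1 with probability $\Pr(\cdot|K)$ and the ordinary product, so (1) holds. Finally, (1)⇒(2) because Lemma 3 supplies a suitable sequence $K_n$. ∎

### A.5. Proof of Theorem 3

**Sufficiency.** Let $S$ be a set not contained in any of the seven sets. Then $S$ meets both families. If it contains two members of one family, Lemma 1 makes all six perspectives equivalent, and Theorem 1 applies. Otherwise $S$ is one of the nine mixed pairs. Five of these appear in Table 3, leaving the four in the statement.

Interchanging $H$ and $E$ turns $\mathrm L=\mathrm{SB}$ into $\mathrm B=\mathrm{SL}$, and $\mathrm{CL}=\mathrm{SB}$ into $\mathrm{CB}=\mathrm{SL}$. It remains to treat $\mathrm{CB}=\mathrm{SL}$, which says $\mathrm B(H,E)=-\mathrm{SL}(H,\neg E)$.

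The dual $\mathrm{Pl}^*(H|E)=1-\mathrm{Pl}(\neg H|E)$ is a plausibility. Its verdicts satisfy

$$\mathrm B^*(H,E)=-\mathrm B(\neg H,E)=\mathrm{SL}(\neg H,\neg E)=-\mathrm{SL}(H,\neg E)=\mathrm{SL}^*(H,E).$$

So $\mathrm{Pl}^*$ has the property of agreement. By Lemma 4 applied to it, $\mathrm{Pl}=1-\nu\circ\mathrm{Pl}^*$ is a strictly increasing function of $\mathrm{Pl}^*$. Hence Pl has the same verdicts, and Theorem 1 applies.

**Necessity.** We verify Table 3. The function $W$ is continuous, increasing, and positive on non-empty events. For $H=[0,2/5]$ and $H'=[5/7,1]$,

$$W(H)=W(H')=\tfrac13,\qquad W(\neg H)=\tfrac34,\qquad W(\neg H')=\tfrac58.$$

So neither $W$ nor its dual $H\mapsto1-W(\neg H)$ is a rescaled probability. These are the priors of plausibilities 1-4, which therefore do not have the form (3). Their equivalences are checked as follows.

1. $\mathrm{Pl}(H)$ is the mean of $\mathrm{Pl}(H|E)$ and $\mathrm{Pl}(H|\neg E)$ with the positive weights $P(a)+Q(c)$ and $P(b)+Q(d)$. So $\mathrm B=\mathrm{SB}$, and Lemma 1 applies.
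2. Both B and L are the sign of $W(a)-W(H)W(E)$.
3. Both CB and CL are the sign of $W(d)-W(\neg H)W(\neg E)$.
4. The verdicts SB and SL do not involve the prior, so they are those of $P$.

For plausibility 5, we have $T(0,s)=0$, $T(1,s)=s$, $T(t,1)=t$ and

$$\partial T/\partial t=s+p(s)p'(t)\big(p(s)-2p(t)\big)\ge s/2.$$

So it is well defined and has prior $P$. Write $h=P(H)$ and $e=P(E)$. Then $\mathrm B(H,E)=\operatorname{sgn}(P(a)-T(h,e))$. Since $T(h,e)=e-T(e,1-h)$,

$$\mathrm{CL}(H,E)=-\mathrm B(E,\neg H)=-\operatorname{sgn}\big(e-P(a)-T(e,1-h)\big)=\mathrm B(H,E).$$

Interchanging $H$ and $E$ gives $\mathrm{CB}=\mathrm L$. However, for $P$-independent events with $h=1/4$ and $e=1/2$, we have $T(h,e)>he>T(e,h)$. Thus B and L give opposite verdicts, and the form (3) is excluded by Theorem 1. ∎

### A.6. Proof of Proposition 1

Start with confidence, for which the six perspectives are equivalent. A neutral rule would satisfy $|U|\,|H\cap E|=|H|\,|E|$. This is impossible when $|U|$ is prime and $H,E$ are contingent. Hence all verdicts survive sufficiently small changes of the prior on contingent events.

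Name three of the objects $1,2,3$, and slightly increase $v(\{2\})$ and $v(\{1,3\})$. Then $v(\{1\})<v(\{2\})$ and $v(\{1,3\})>v(\{2,3\})$. No rescaled probability satisfies both inequalities. ∎

### A.7. Proof of Theorem 4

Suppose that statement 1 fails for some $\kappa$ and $\varepsilon$. For each $n$, take a counterexample $(U_n,\mathrm{Pl}_n)$ with $\delta=1/n$. All limits in $n$ below are taken along a fixed free ultrafilter.

**Step 1: a limiting plausibility.** For a sequence $x=(x_n)$ with $x_n\subseteq U_n$, put $\mu(x)=\lim|x_n|/|U_n|$. Identify two sequences if their symmetric difference has $\mu$-value zero. The quotient $\mathcal A$ is a Boolean σ-algebra on which $\mu$ is a positive, countably additive probability. This is the standard Loeb construction [13] (see also [6], §328). The algebra is atomless, since $|U_n|\to\infty$ and each $x_n$ can be halved up to one object.

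Changing events one object at a time, Definition 4 gives, for $|E\cap E'|\ge2$,

$$|\mathrm{Pl}_n(H|E)-\mathrm{Pl}_n(H'|E')|\le\kappa\,\frac{|E\triangle E'|+2|H\triangle H'|}{|E\cap E'|-1}.$$

Thus $\mathrm{Pl}(H|E)=\lim\mathrm{Pl}_n(H_n|E_n)$ is well defined on $\mathcal A$ for $E\ne\emptyset$. It is jointly continuous in $H$ and $E$ for the metric $\mu(x\triangle y)$, and it satisfies (P1) and (P2). The last inequality of Definition 4 gives

$$\mathrm{Pl}(H'|E)-\mathrm{Pl}(H|E)\ge\frac{\mu(H'\setminus H)}{\kappa\,\mu(E)}\qquad(H\subseteq H'\subseteq E).$$

So $\mathrm{Pl}(\cdot|E)$ is strictly increasing on the subevents of $E$.

**Step 2: the limit has the property of agreement.** Every rule in $\mathcal A$ satisfies $D\cdot N\ge0$. Otherwise its representatives would form a $1/n$-conflict for some $n$. It remains to show that $D$ and $N$ vanish together.

Suppose $N=0$, that is, $[a:b]=[c:d]$. By strict monotonicity, $a=\emptyset$ exactly when $c=\emptyset$, and $b=\emptyset$ exactly when $d=\emptyset$. Since $E$ is contingent, all four cells are non-empty. Moving an arbitrarily small non-empty part of $b$ into $a$ gives a rule with $N>0$, and hence with $D\ge0$. By continuity, the original rule has $D\ge0$. Moving part of $a$ into $b$ similarly gives $D\le0$.

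Suppose $D=0$. Then $[a:c]=v(H)\in(0,1)$, so $a$ and $c$ are non-empty. If $b=\emptyset$, then $N=1-[c:d]\ge0$. If $b\neq\emptyset$, moving a small part of $b$ into $d$ gives a rule with $D>0$, and continuity again yields $N\ge0$. Likewise $N\le0$, directly if $d=\emptyset$ and otherwise by moving a small part of $d$ into $b$.

By Theorem 1, Pl is defined by a triple $(\Pr,\varphi,C)$. Write

$$\mathrm{Pl}(H|E)=G(\Pr(H\cap E),\Pr(E)),$$

where $G(\alpha,s)=\varphi^{-1}(t)$ for the solution $t$ of $C(t,s)=\alpha$.

**Step 3: return to finite universes.** The probabilities Pr and $\mu$ are both positive, so they are mutually absolutely continuous. Hence there is $\theta>0$ such that $\mu(E)\ge\varepsilon$ implies $\Pr(E)\ge2\theta$.

On the compact set $\{0\le\alpha\le s,\ \theta\le s\le1\}$, the bounded function $G$ has a closed graph, so it is uniformly continuous there. Choose $\eta\in(0,\theta)$ such that changing each argument by at most $\eta$ within this set changes $G$ by less than $\varepsilon$.

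Approximate the Radon-Nikodym density of Pr with respect to $\mu$ in $L^1$ by a positive simple density. This gives a finite partition $X^1,\dots,X^k$ and numbers $\rho_j>0$ such that

$$P'(x)=\sum_j\rho_j\,\mu(x\cap X^j)$$

is a probability with $|P'(x)-\Pr(x)|\le\eta$ for all $x$. Represent the partition by partitions $X^1_n,\dots,X^k_n$ of $U_n$. Let $P_n$ be the probability giving each object of $X_n^j$ a weight proportional to $\rho_j$. Then $\lim P_n(x_n)=P'(x)$ for every sequence $x$.

The triple $(P_n,\varphi,C)$ defines a plausibility of the form (3) on $U_n$. Since $\mathrm{Pl}_n$ is a counterexample, there are $H_n,E_n$ with $|E_n|\ge\varepsilon|U_n|$ and

$$\big|\mathrm{Pl}_n(H_n|E_n)-G(P_n(H_n\cap E_n),P_n(E_n))\big|>\varepsilon.$$

The events $H=(H_n)$ and $E=(E_n)$ satisfy $\Pr(E)\ge2\theta$ and $P'(E)>\theta$. Passing to the limit gives

$$\big|G(\Pr(H\cap E),\Pr(E))-G(P'(H\cap E),P'(E))\big|\ge\varepsilon.$$

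This contradicts the choice of $\eta$ and proves statement 1.

For statement 2, start from counterexamples to that statement. Step 2 then applies within every non-empty $K\in\mathcal A$, so the limit satisfies agreement given every $K$. By Theorem 2, $C(t,s)=ts$. The plausibilities constructed in Step 3 are therefore rescaled conditional probabilities, and the same contradiction follows. The smaller of the two values of $\delta$ serves for both statements. ∎
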